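# Minimax Rates for Schrödinger Bridge Potentials: A Phase Transition in the Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

The Schrödinger bridge between two distributions is determined by one transformed potential $g^\star$, the fixed point of a nonlinear integral operator. For compactly supported marginals, $\log g^\star$ and the associated entropic map can be estimated from $n$ samples with squared error of order $1/n$. We determine what happens when both marginals may be unbounded. The reference process is Brownian motion on $[0,T]$, and the only assumption on the marginals is a bound on $\mathbb E e^{b_0|X|^{p_0}}$ and $\mathbb E e^{b_T|Y|^{p_T}}$. Rates are in probability, for squared $L^2$ loss.

In the sub-Gaussian case $p_0=p_T=2$, put $\lambda=T\sqrt{b_0b_T}$. The minimax rate is $1/n$ if and only if $\lambda>1$, and then the constants do not depend on the dimension. For $\lambda\le1$ and fixed dimension, it is $n^{-\lambda+o(1)}$ for $\log g^\star$ and $n^{-(1+\lambda)/2+o(1)}$ for the map. For general exponents the transition lies on the line $1/p_0+1/p_T=1$, beyond which the potential has no polynomial minimax rate. The empirical fixed point attains all these rates without tuning. The same threshold decides whether the linearized operator has a uniform spectral gap. The main tool is a Birkhoff–Hopf inequality in which the largest cross-ratio of the kernel is replaced by an average.

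## 1 INTRODUCTION

The Schrödinger bridge problem asks for the process with given initial and terminal laws $\rho_0,\rho_T$ that has the least relative entropy with respect to a reference process. We take Brownian motion in $\mathbb R^d$ as the reference, with transition density $q_T$. Following Belomestny et al. [2026], we describe the solution by a single transformed potential. For $g>0$ put

$$
D_g(x)=\int\frac{q_T(x,z)}{g(z)}\,\rho_T(dz),\qquad
\mathcal C[g](y)=\int\frac{q_T(x,y)}{D_g(x)}\,\rho_0(dx).\tag{1}
$$

Suppose the marginals have finite second moments. Then $g^\star=\mathcal C[g^\star]$ has a solution, unique up to a constant factor, with $\log g^\star\in L^1(\rho_T)$ and $\log D_{g^\star}\in L^1(\rho_0)$ [Nutz, 2022, Section 4]. The endpoints $(X,Y)$ of the bridge have the law

$$
\pi^\star=k\,\rho_0\otimes\rho_T,\qquad k(x,y)=\frac{q_T(x,y)}{D_{g^\star}(x)\,g^\star(y)}.\tag{2}
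$$

The *entropic map* is $S(y)=\mathbb E[X\mid Y=y]$. It equals $y+T\nabla\log g^\star(y)$ in the interior of $\{g^\star<\infty\}$. Exchanging the marginals gives $\mathbb E[Y\mid X=x]$, which determines the initial drift of the bridge.

We observe independent samples $X_1,\dots,X_n\sim\rho_0$ and $Y_1,\dots,Y_n\sim\rho_T$. Substituting the empirical measures in (1) gives an operator whose fixed point $\widehat g_n$ is a smooth function on $\mathbb R^d$. This is the Sinkhorn estimator with its canonical extension. Its empirical residual is zero, so it minimizes the empirical fixed-point risk over any class containing it. We set $\widehat S_n(y)=y+T\nabla\log\widehat g_n(y)$.

Belomestny et al. [2026] study residual minimization when $\rho_0$ has compact support and $\rho_T(y)\lesssim e^{-b|y|^2}$ with $b>4/T$. Under further conditions, they bound the squared error by $n^{-1/2}\log^{d/2}n$ on the event that the estimator is already close to $g^\star$. They ask whether the rate $1/n$ and a global stability bound can be obtained.

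Their hypothesis compares the tail of a marginal with the time horizon, and one may ask whether any such comparison is necessary. For compactly supported $\rho_0$ and Gaussian-tailed $\rho_T$ it is not. When both marginals may be unbounded, there is a sharp threshold. Suppose they have exponential moments with weights $e^{b_0|x|^{p_0}}$ and $e^{b_T|y|^{p_T}}$, and define

$$
\theta=\frac1{p_0}+\frac1{p_T},\qquad \lambda=T\,b_0^{1/p_0}b_T^{1/p_T},\qquad u_n=(\lambda\log n)^{1/\theta}.\tag{3}
$$

In fixed dimension, the minimax squared errors, in probability, are as follows.

| Tails | $\log g^\star$, modulo constants | Entropic map |
|---|---|---|
| $\theta<1$, or $\theta=1$ and $\lambda>1$ | $1/n$ | $1/n$ |
| $\theta=1$ and $\lambda\le1$ | $n^{-\lambda+o(1)}$ | $n^{-(1+\lambda)/2+o(1)}$ |
| $\theta>1$ | $e^{-(1+o(1))u_n}$ | $n^{-1/2}e^{-(1/2+o(1))u_n}$ |

The obstruction is a cluster of pairs $(x,y)$ with $|x||y|\approx T\log n$. Such a cluster can exchange less mass with the bulk than the sampling error in its own weight, so its potential cannot be identified. The moment bounds allow it to have mass about $e^{-u_n}$.

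**Contributions**

- We characterize the moment classes on which the parametric rate holds, and find the leading term of the logarithm of the minimax rate on all the others (Theorem 2.1). The upper bounds require no density, convexity or locality assumption.
- Strictly beyond the threshold, every sequence of estimators is slow, along a subsequence, on one fixed pair of smooth densities (Theorem 2.3).
- The same threshold governs the uniform spectral gap and the global modulus of stability of the fixed-point equation (Theorem 2.4).

**Related literature** Parametric rates for potentials and maps on compact sets are due to del Barrio et al. [2023] and, with dimension-free constants, to Rigollet and Stromme [2025]. Belomestny [2026] derives parametric bounds in the uniform norm from residual stability. The preprint [MEOT, 2026] finds minimax rates for the cost and the plan, with a transition when the regularization shrinks with $n$. Our transition occurs at fixed $T$.

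For sub-Gaussian marginals, the entropic *cost* is always estimable at the parametric rate [Mena and Niles-Weed, 2019]. For the *map*, Werenski et al. [2023] obtain $n^{-1/6}$ in $L^1$, and $n^{-1/3}$ in squared $L^2$ when the target is compactly supported or strongly log-concave. Gonzalez and Mena [2026] obtain $1/n$ when one marginal is discrete and the other is sub-Gaussian. To our knowledge, neither the optimal rate for two general sub-Gaussian marginals nor the failure of the parametric rate was known.

Contraction by cross-ratios goes back to Birkhoff [1957] and Hopf [1963]; Eckstein [2025] extends it to unbounded costs through other cones. Our proof exchanges the endpoints of two independent pairs, as in the cyclical invariance of Bernton et al. [2022]. It yields a weak Poincaré inequality in the sense of Röckner and Wang [2001], which we combine with truncated test functions as in elliptic theory. We take from Rigollet and Stromme [2025] the idea of evaluating the empirical equations at the true potentials, and from Stromme [2023] the covering bound on the plan density. Moving a small mass between separated components is also the mechanism behind the $n^{-1/2}$ lower bound for discontinuous unregularized maps [Pooladian et al., 2023].

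## 2 MAIN RESULTS

Fix $T,p_0,p_T,b_0,b_T>0$ and $A>1$. We use three assumptions.

**(Q)** $q_T(x,y)=(2\pi T)^{-d/2}\exp(-|x-y|^2/(2T))$.

**(R0)** $\int e^{b_0|x|^{p_0}}\rho_0(dx)\le A$.

**(RT)** $\int e^{b_T|y|^{p_T}}\rho_T(dy)\le A$.

Let $\mathcal M$ be the class of pairs of probability measures on $\mathbb R^d$ satisfying (R0) and (RT). With the notation (3), the threshold is the following condition.

**(L)** Either $\theta<1$, or $\theta=1$ and $\lambda>1$.

The losses are

$$
L^{\rm pot}(g)=\inf_{c\in\mathbb R}\|\log g-\log g^\star-c\|^2_{L^2(\rho_T)},\qquad
L^{\rm map}(S')=\|S'-S\|^2_{L^2(\rho_T)}.
$$

Fix $\delta\in(0,1/4]$. Let $\mathfrak R_n^{\rm pot}$ be the infimum of all $r$ for which some estimator satisfies $\sup_{\mathcal M}\mathbb P(L^{\rm pot}>r)\le\delta$. Define $\mathfrak R_n^{\rm map}$ in the same way.

**Theorem 2.1.** *Assume (Q).*

*(a) If (L) holds, there is $C$, depending on $T,p_0,p_T,b_0,b_T,A,\delta$ but not on $d$, such that for $n\ge C$ both $\mathfrak R_n^{\rm pot}$ and $\mathfrak R_n^{\rm map}$ lie between $1/(Cn)$ and $C/n$.*

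*(b) If (L) fails, then for every fixed $d\ge1$, as $n\to\infty$,*

$$
\mathfrak R_n^{\rm pot}=e^{-(1+o(1))u_n},\qquad
\mathfrak R_n^{\rm map}=n^{-1/2}e^{-(1/2+o(1))u_n}.
$$

*Moreover, $n\mathfrak R_n^{\rm pot}\to\infty$ and $n\mathfrak R_n^{\rm map}\to\infty$, including when $\theta=\lambda=1$.*

*The estimators $\widehat g_n,\widehat S_n$ attain the upper bounds in both cases.*

**Corollary 2.2.** *Let $p_0=p_T=2$, so that $\lambda=T\sqrt{b_0b_T}$, and fix $d$. The minimax rates are of order $1/n$ exactly when $\lambda>1$. Otherwise they are $n^{-\lambda+o(1)}$ for the potential and $n^{-(1+\lambda)/2+o(1)}$ for the map.*

A compactly supported $\rho_0$ satisfies (R0) for every $p_0$, with a suitable $A$. The setting of Belomestny et al. [2026] therefore falls under (a), whatever the Gaussian tail constant and the horizon. Remark A.1 gives the rate $1/n$, in probability, in their norm too. By contrast, Gaussian tails at one end and Laplace tails at the other give $\theta=3/2$. These tails alone guarantee no polynomial rate for the potential.

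A minimax lower bound may use different marginals for each $n$. Away from the critical point, one pair suffices.

**Theorem 2.3.** *Assume (Q), and suppose that $\theta>1$, or that $\theta=1$ and $\lambda<1$. For every sequence of estimators of $g^\star$, there are a pair in $\mathcal M$ with $C^\infty$ densities and a subsequence along which*

$$
\mathbb P\big(L^{\rm pot}\ge e^{-(1+o(1))u_n}\big)\ge1/4.
$$

*The same holds for estimators of $S$, with the loss $L^{\rm map}$ and the rate $n^{-1/2}e^{-(1/2+o(1))u_n}$.*

We turn to the deterministic counterpart. Let $\sigma$ be the maximal correlation of $X$ and $Y$ under $\pi^\star$. On relative perturbations of $g^\star$, the linearization of $\mathcal C$ is $H\mapsto\mathbb E[\mathbb E[H(Y)\mid X]\mid Y]$. Its spectral gap in $L^2(\rho_T)$ is $1-\sigma^2$. Write $[z]=\max(-1,\min(z,1))$ and

$$
\mathsf d_\nu(h)=\inf_{c}\|[h-c]\|_{L^2(\nu)},\qquad
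\mathcal R(g)=\|\mathcal C[g]/g-1\|^2_{L^2(\rho_T)}.
$$

Let $\mathfrak m(t)$ be the supremum of $\mathsf d_{\rho_T}(\log(g/g^\star))^2$ over all pairs in $\mathcal M$ and all $g>0$ with $D_g<\infty$ $\rho_0$-a.e. and $\mathcal R(g)\le t$.

**Theorem 2.4.** *Assume (Q). If (L) holds, then $\sup_{\mathcal M}\sigma<1$ and $\mathfrak m(t)\le Ct$, uniformly in $d$. If (L) fails, then $\sup_{\mathcal M}\sigma=1$ and, as $t\downarrow0$,*

$$
\mathfrak m(t)=e^{-(1+o(1))u_{1/t}},\qquad \mathfrak m(t)/t\to\infty.
$$

### 2.1 SKETCH OF THE PROOF

This subsection proves the deterministic estimates in full. Appendices A and B contain the remaining arguments.

We begin on arbitrary measurable spaces and write $\mu(F)=\int F\,d\mu$. Let $\pi=k\,\mu\otimes\nu$ be a coupling of $\mu$ and $\nu$ with $0<k<\infty$. Fix a set $\mathcal B$ with $\pi(\mathcal B)\ge1/2$. Define

$$
\Pi=\pi(dx,dy)\,\pi(dx',dy'),\qquad \Pi'=\pi(dx,dy')\,\pi(dx',dy),
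$$

$$
Z=\frac{k(x,y)\,k(x',y')}{k(x,y')\,k(x',y)}\,\mathbf 1_{\mathcal B}(x',y').
$$

Thus $\mathbf 1_{\mathcal B}(x',y')\,d\Pi=Z\,d\Pi'$. The unknown potentials in (2) cancel from this cross-ratio. Put

$$
\Lambda=\mathbb E_\Pi Z,\qquad \omega(t)=\mathbb E_\Pi\min(1,tZ).
$$

The classical Birkhoff–Hopf bound gives a gap of order $\Lambda_\infty^{-1/2}$, where $\Lambda_\infty$ is the supremum of the cross-ratio. The next result replaces that supremum by $\Lambda$.

**Proposition 2.5.** *Let $F\in L^2(\mu)$ and $H\in L^2(\nu)$ satisfy $\mu(F)+\nu(H)=0$. Put $V=\mu(F^2)+\nu(H^2)$ and $\mathcal E=\int(F(x)-H(y))^2d\pi$. If $\Lambda<\infty$, then*

$$
V\le(5+4\sqrt\Lambda)\,\mathcal E.\tag{4}
$$

*If $|F|,|H|\le1$, then for every $t>0$, whether or not $\Lambda$ is finite,*

$$
V\le\big(5+4\sqrt{\omega(t)/t}\big)\,\mathcal E+16\,\omega(t).\tag{5}
$$

*Proof.* Let $M=(F(x)+H(y))/2$ and $W=F(x)-H(y)$. Let $M',W'$ be the same functions of $(x',y')$. Consider

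$$
G=(F(x)-H(y'))(H(y)-F(x'))=(M-M')^2-\tfrac14(W+W')^2 .
$$

Under $\Pi$, the variable $M$ is centered and independent of $(x',y')$. Hence $\mathbb E_\Pi[G\mathbf 1_{\mathcal B}(x',y')]\ge\pi(M^2)/2-\mathcal E$. Since $V=2\pi(M^2)+\mathcal E/2$, we get

$$
V\le5\mathcal E+4\,\mathbb E_{\Pi'}[GZ].
$$

Under $\Pi'$, the two factors of $G$ are independent, so $\mathbb E_{\Pi'}G^2=\mathcal E^2$. Also $\mathbb E_{\Pi'}Z^2=\Lambda$. Cauchy–Schwarz gives (4).

For (5), apply Cauchy–Schwarz only on $\{tZ\le1\}$, where $\mathbb E_{\Pi'}[Z^2;\,tZ\le1]\le\omega(t)/t$. Since $|G|\le4$, the rest of $\mathbb E_{\Pi'}[GZ]$ is at most $4\Pi(tZ>1)\le4\omega(t)$. ∎

These linear inequalities give global nonlinear stability.

**Proposition 2.6.** *Let $f,h$ be real measurable functions. Suppose that $\widetilde\pi=e^{h(y)-f(x)}\pi$ has marginals $\alpha\mu$ and $\beta\nu$. Let $s\ge2$ and*

$$
\varepsilon_s^s=\mu(|\alpha-1|^s)+\nu(|\beta-1|^s)<\infty.
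$$

*There is $c\in\mathbb R$, depending on $s$, such that $V_s=\mu(|[f-c]|^s)+\nu(|[h-c]|^s)$ satisfies*

$$
V_s^{1/s}\le\tfrac{3s}2(5+4\sqrt\Lambda)\,\varepsilon_s\quad\text{if }\Lambda<\infty,\tag{6}
$$

$$
V_2\le450\,(t+\omega(t))\quad\text{for all positive }t\ge\varepsilon_2^2.\tag{7}
$$

*Proof.* Put $\phi_r(z)=\operatorname{sign}(z)|[z]|^r$. By continuity, choose $c$ with $\mu(\phi_{s/2}(f-c))+\nu(\phi_{s/2}(h-c))=0$. Subtracting $c$ from $f$ and $h$ does not change $\widetilde\pi$, so assume $c=0$. Take $F=\phi_{s/2}(f)$ and $H=\phi_{s/2}(h)$ in Proposition 2.5. Then $V=V_s$.

Cauchy–Schwarz, applied to the integral of $\phi_{s/2}'$ between $[h]$ and $[f]$, gives

$$
(F-H)^2\le\tfrac s2\,([f]-[h])\,(\phi_{s-1}(f)-\phi_{s-1}(h)).
$$

Moreover, $|[f]-[h]|\le\min(|f-h|,2)\le3|1-e^{h-f}|$, and $1-e^{h-f}$ has the sign of $f-h$. Therefore

$$
\begin{aligned}
\mathcal E&\le\tfrac{3s}2\int(\phi_{s-1}(f)-\phi_{s-1}(h))\,d(\pi-\widetilde\pi)\\
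&=\tfrac{3s}2\big\{\mu(\phi_{s-1}(f)(1-\alpha))-\nu(\phi_{s-1}(h)(1-\beta))\big\}
\le\tfrac{3s}2\,\varepsilon_sV_s^{1-1/s},
\end{aligned}
$$

by Hölder's inequality. Together with (4), this proves (6). For $s=2$, (5) gives

$$
V_2\le\big(15\sqrt t+12\sqrt{\omega(t)}\big)\sqrt{V_2}+16\,\omega(t),
$$

which implies (7). ∎

We now return to (Q). Multiply $x$ by $b_0^{1/p_0}$ and $y$ by $b_T^{1/p_T}$, and call the new marginals $\mu,\nu$. They satisfy (R0) and (RT) with $b_0=b_T=1$, and

$$
k(x,y)=e^{\langle x,y\rangle/\lambda-\Phi(x)-\Psi(y)},\qquad
\Psi(y)=\log\int e^{\langle x,y\rangle/\lambda-\Phi(x)}\,d\mu(x),\tag{8}
$$

with the symmetric equation for $\Phi$. Up to this change of variables, $\Psi$ is $\log g^\star$ plus a known quadratic function. Thus $L^{\rm pot}$, $\mathcal R$ and $\sigma$ are unchanged, and $L^{\rm map}$ is multiplied by a constant. We use this normalization from now on.

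**Lemma 2.7.** *Assume (R0) and (RT), and take $\mathcal B=\{|x|^{p_0}\vee|y|^{p_T}\le\log4A\}$. The following bounds are uniform over $\mathcal M$ and $d$.*

*(a) If (L) holds, then $\Lambda\le C$ and $\|k\|_{L^s(\mu\otimes\nu)}\le C$ for some $s=s(\theta,\lambda)>2$.*

*(b) If (L) fails, then $t+\omega(t)\le e^{-(1-o(1))u_{1/t}}$ as $t\downarrow0$.*

*Proof.* Markov's inequality gives $\pi(\mathcal B)\ge1/2$. Outside an event of $\Pi$-probability at most $2Ae^{-v}$, we have $|x|\le v^{1/p_0}$ and $|y|\le v^{1/p_T}$. As $Z=e^{\langle x-x',y-y'\rangle/\lambda}\mathbf 1_{\mathcal B}(x',y')$, outside that event

$$
\lambda\log Z\le(v^{1/p_0}+C)(v^{1/p_T}+C)=(1+o(1))v^\theta\qquad(v\to\infty).
$$

Consequently, for every $\eta\in(0,1)$,

$$
\Pi(Z>e^v)\le C_\eta\exp\big(-(1-\eta)(\lambda v)^{1/\theta}\big),\qquad v\ge0.\tag{9}
$$

Under (L), this bounds $\mathbb E_\Pi Z^{s-1}$ for some $s>2$, and hence bounds $\Lambda$. Under $\Pi'$, the pair $(x,y)$ has law $\mu\otimes\nu$, and $\mathbb E_{\Pi'}[Z\mid x,y]=\pi(\mathcal B)k(x,y)$. Jensen's inequality gives

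$$
\int k^s\,d\mu\,d\nu\le2^s\,\mathbb E_{\Pi'}Z^s=2^s\,\mathbb E_\Pi Z^{s-1}.
$$

This proves (a).

For (b), put $\ell=\log(1/t)$. By (9),

$$
\omega(t)\le t+C_\eta\int_0^\ell\exp\big(v-\ell-(1-\eta)(\lambda v)^{1/\theta}\big)\,dv.
$$

Since $\theta\ge1$, the exponent is convex in $v$, so it is largest at an endpoint. Its endpoint values are $-\ell$ and $-(1-\eta)u_{1/t}$. When (L) fails, $\log\ell\ll u_{1/t}\le\ell$ for small $t$. As $\eta$ is arbitrary, (b) follows. ∎

*Proof of the upper bounds in Theorem 2.4.* Apply (4) to centered $F,H$ of unit norm. This gives $1-\sigma\ge(5+4\sqrt\Lambda)^{-1}$.

Given $g$, take $f=\log(D_g/D_{g^\star})$ and $h=\log(g^\star/g)$ in Proposition 2.6. Then $\alpha=1$ and $\beta=\mathcal C[g]/g$, so $\varepsilon_2^2=\mathcal R(g)$. Now use (7), Lemma 2.7 and $\omega(t)\le t\Lambda$. ∎

For the statistical upper bounds, we apply Proposition 2.6 to the *empirical* plan, with the true potentials as an approximate solution. All the slow lower bounds come from one construction, which adds a distant cluster to given marginals.

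## 3 CONCLUSION

Under exponential moment bounds, the two numbers $\theta$ and $\lambda$ determine the minimax rates for Brownian Schrödinger potentials and entropic maps. A uniform spectral gap, linear residual stability and the parametric rate hold together or fail together. The following questions remain open.

- The upper bounds hold at any fixed confidence level. We have not proved them in expectation.
- When (L) fails, the dimension is fixed, and the rates are determined only up to a factor $e^{o(u_n)}$.
- The drift is covered only at the endpoints of the time interval.

## References

D. Belomestny. Uniform statistical convergence of empirical Sinkhorn potentials with exponential and polynomial dependence on the regularization parameter. arXiv:2608.29152, 2026.

D. Belomestny, A. Naumov, N. Puchkin, and D. Suchkov. Approximation rates for Schrödinger bridge potentials via fixed-point ERM. *UAI*, PMLR 337:521–548, 2026.

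E. Bernton, P. Ghosal, and M. Nutz. Entropic optimal transport: geometry and large deviations. *Duke Mathematical Journal*, 171, 2022.

G. Birkhoff. Extensions of Jentzsch's theorem. *Transactions of the AMS*, 85, 1957.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

E. del Barrio, A. González-Sanz, J.-M. Loubes, and J. Niles-Weed. An improved central limit theorem and fast convergence rates for entropic transportation costs. *SIAM Journal on Mathematics of Data Science*, 5, 2023.

S. Eckstein. Hilbert's projective metric for functions of bounded growth and exponential convergence of Sinkhorn's algorithm. *Probability Theory and Related Fields*, 2025.

T. Gonzalez and G. Mena. Statistical rates for entropic optimal transport in the discrete to subGaussian regime. arXiv:2609.26647, 2026.

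E. Hopf. An inequality for positive linear integral operators. *Journal of Mathematics and Mechanics*, 12, 1963.

G. Mena and J. Niles-Weed. Statistical bounds for entropic optimal transport: sample complexity and the central limit theorem. *NeurIPS*, 2019.

[MEOT] Minimax estimation in entropic optimal transport. arXiv:2612.36049, 2026.

M. Nutz. *Introduction to Entropic Optimal Transport*. Lecture notes, Columbia University, 2022.

A.-A. Pooladian, V. Divol, and J. Niles-Weed. Minimax estimation of discontinuous optimal transport maps: the semi-discrete case. *ICML*, 2023.

P. Rigollet and A. J. Stromme. On the sample complexity of entropic optimal transport. *Annals of Statistics*, 53(1):61–90, 2025.

M. Röckner and F.-Y. Wang. Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *Journal of Functional Analysis*, 185, 2001.

A. J. Stromme. Minimum intrinsic dimension scaling for entropic optimal transport. arXiv:2306.03398, 2023.

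M. Werenski, J. M. Murphy, and S. Aeron. Estimation of entropy-regularized optimal transport maps between non-compactly supported measures. Preprint, 2023.

## A PROOF OF THE STATISTICAL UPPER BOUNDS

Throughout, $n$ is large and $O_P$ bounds are uniform over $\mathcal M$. In Sections A.1 and A.2 they are also uniform in $d$.

### A.1 PRELIMINARY ESTIMATES

Normalize the potentials in (8) by $\mu(\Phi)=\nu(\Psi)$. Since $\pi(\log k)\ge0$, this common value is at most $C$. Jensen's inequality in (8) gives $\Phi(x)\ge-C(1+|x|)$ and $\Psi(y)\ge-C(1+|y|)$. Since $\Phi+\Psi=\langle x,y\rangle/\lambda-\log k$,

$$
|\Phi(x)|+|\Psi(y)|\le C(1+|x|)(1+|y|)+(\log k(x,y))_- .
$$

Also $\pi(\log k<-v)\le e^{-v}$. Thus each of $|X|$, $|Y|$, $|S(Y)|$, $|\Phi(X)|$, $|\Psi(Y)|$ has $L^r(\pi)$ norm at most $Cr^C$ for all $r\ge1$. For a suitable constant $\kappa\ge1$, each exceeds $R=(\log n)^\kappa$ with probability at most $n^{-10}$. Define

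$$
\mathcal X=\{x:|x|,|\Phi(x)|\le R\},
$$

$$
\mathcal Y=\{y:|y|,|\Psi(y)|,|S(y)|\le R,\ \ \pi(|X|\le R\mid Y=y)\ge1/2\}.
$$

Then $\mu(\mathcal X^c)+\nu(\mathcal Y^c)\le7n^{-10}$.

Hats denote the empirical objects. We work on the event that all sample points lie in $\mathcal X$ and $\mathcal Y$, and that $\widehat\mu,\widehat\nu$ satisfy (R0), (RT) with $8A/\delta$ in place of $A$. By Markov's inequality, it has probability at least $1-\delta/2$. On this event, Lemma 2.7 applies to $\widehat\pi$.

Put $f=\Phi-\widehat\Phi$ and $h=\widehat\Psi-\Psi$, so that $\widehat k=ke^{f-h}$. The measure $k\,\widehat\mu\otimes\widehat\nu=e^{h-f}\widehat\pi$ has marginal densities

$$
\alpha(x)=\int k(x,y)\,d\widehat\nu(y),\qquad \beta(y)=\int k(x,y)\,d\widehat\mu(x).
$$

Both are averages of independent variables with mean one. We also use the centered average

$$
v(y)=\int(x-S(y))\,k(x,y)\,d\widehat\mu(x).
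$$

We apply Proposition 2.6 to $\widehat\pi$ and absorb its constant $c$ into the empirical potentials. In both regimes we will obtain $V_s<1$, so that $|f(X_i)|<1$ and $|h(Y_j)|<1$ for some $i,j$. The functions $\widehat\Phi,\widehat\Psi$ are $R/\lambda$-Lipschitz, and $|\widehat S|\le R$. It then follows that

$$
\sup_{\mathcal X}|f|+\sup_{\mathcal Y}|h|\le CR^2,\qquad
\|h\|_{L^r(\nu)}+\|\widehat S-S\|_{L^r(\nu)}\le C_rR^2\quad(r<\infty).\tag{10}
$$

### A.2 THE CASE WHEN (L) HOLDS

Take $s>2$ from Lemma 2.7(a). The Marcinkiewicz–Zygmund inequality and independence of the two samples give

$$
\mathbb E\varepsilon_s^s+\mathbb E\|\beta-1\|^s_{L^s(\nu)}\le Cn^{-s/2}.
$$

By Hölder's inequality,

$$
\mathbb E\|v\|^2_{L^2(\nu)}=\frac1n\int|x-S(y)|^2k^2\,d\mu\,d\nu\le\frac Cn .
$$

Inequality (6) gives $V_s=O_P(n^{-s/2})=o_P(1/n)$. Every sample point carries mass at least $1/n$. Therefore, outside an event of vanishing probability,

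$$
\max_i|f(X_i)|<1,\qquad \|f\|_{L^s(\widehat\mu)}=O_P(n^{-1/2}).\tag{11}
$$

It remains to pass from the sample to $\nu$. For $\nu$-almost every $y$,

$$
e^{h(y)}=\beta(y)+\int k\,(e^f-1)\,d\widehat\mu,
$$

$$
e^{h(y)}(\widehat S-S)(y)=v(y)+\int(x-S(y))\,k\,(e^f-1)\,d\widehat\mu.
$$

Both integrals are bounded in norm by $2J(y)$, where

$$
J(y)=\int(1+|x|+|S(y)|)\,|f(x)|\,k(x,y)\,d\widehat\mu(x).
$$

Let $E_1=\{|\beta-1|\le1/4\}$ and fix $r\in(2,s)$. The measure $\mathbf 1_{E_1}(y)\,k\,\widehat\mu\otimes\nu$ has marginals bounded by $\widehat\mu$ and $2\nu$. Each moment of $1+|x|+|S(y)|$ under it is therefore bounded. Jensen's and Hölder's inequalities give

$$
\|J\mathbf 1_{E_1}\|_{L^r(\nu)}\le C\|f\|_{L^s(\widehat\mu)}=O_P(n^{-1/2}).
$$

On $E=E_1\cap\{J\le1/8\}$ we have $|e^h-1|\le1/2$, and hence

$$
|h|+|\widehat S-S|\le C(|\beta-1|+|v|+J).
$$

So $E$ contributes $O_P(1/n)$ to both losses. Moreover, $\nu(E^c)=O_P(n^{-r/2})$ with $r>2$. By Hölder's inequality and (10), used with a large exponent, $E^c$ contributes $o_P(1/n)$. This proves the upper bounds in Theorem 2.1(a). ∎

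**Remark A.1.** Fix a compactly supported $\rho_0$ and a sub-Gaussian $\rho_T$. In the original coordinates, with the scale of $\widehat g_n$ chosen above,

$$
\widehat g_n-g^\star=\int\frac{q_T(x,\cdot)}{D_{g^\star}(x)}\,\big\{(e^f-1)\,d\widehat\rho_0+d(\widehat\rho_0-\rho_0)\big\}.
$$

For $x\in\operatorname{supp}\rho_0$, the integrand is uniformly bounded in the Sobolev space $H^d(\mathbb R^d)$. By (11) and a variance computation, $\|\widehat g_n-g^\star\|^2_{H^d}=O_P(1/n)$, with constants depending on the pair and on $d$. This norm dominates the uniform and $L^2$ norms, and thus the mixed norm of Belomestny et al. [2026].

### A.3 THE CASE WHEN (L) FAILS

Constants may now depend on $d$. Every fixed power of $R$ is $e^{o(u_n)}$, and $u_n\le\log n$.

*Step 1: the residual.* Partition $\mathcal Y$ into at most $CR^{2d}$ cells of diameter at most $\lambda/R$. For $y,y'$ in the same cell, the definition of $\mathcal Y$ gives

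$$
e^{\Psi(y')}\le2\int_{|x|\le R}e^{\langle x,y'\rangle/\lambda-\Phi(x)}d\mu\le2e\cdot e^{\Psi(y)}.
$$

Hence $k(x,y)\le2e^2k(x,y')$ for $x\in\mathcal X$. Integrating over $y'$ in the cell yields $k(x,y)\le2e^2/\nu(\text{cell of }y)$. Since $\int k\,d\mu=1$, the kernel $k_0=k\mathbf 1_{\mathcal X\times\mathcal Y}$ satisfies

$$
\int k_0^2\,d\mu\,d\nu\le CR^{2d}.
$$

On our event, replacing $k$ by $k_0$ does not change $\alpha,\beta,v$ at the sample points. After this replacement their integrated variances are at most $CR^{2d+2}/n$. Their integrated squared biases are at most

$$
\int_{(\mathcal X\times\mathcal Y)^c}(1+|x-S(y)|^2)\,d\pi\le Cn^{-5}.
$$

Thus, outside an event of vanishing probability,

$$
\varepsilon_2^2+\widehat\nu(|v|^2)\le t:=R^{2d+3}/n.
$$

*Step 2: the error on the sample.* Inequality (7) and Lemma 2.7(b) give $V_2\le e^{-(1-o(1))u_n}$. By (10), removing the clipping costs a factor $CR^4$. Hence

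$$
\widehat\mu(f^2)+\widehat\nu(h^2)\le e^{-(1-o(1))u_n}.\tag{12}
$$

Since $(\sqrt z-\sqrt{z'})^2\le(z-z')\log(z/z')$,

$$
\mathcal H:=\int\big(\sqrt{\widehat k}-\sqrt k\big)^2d\widehat\mu\,d\widehat\nu
\le\widehat\mu(f(1-\alpha))-\widehat\nu(h(1-\beta))\le\sqrt t\,e^{-(1/2-o(1))u_n}.
$$

We have $\widehat S-S=v+\int(x-S)(\widehat k-k)\,d\widehat\mu$. At sample points with $\beta\le2$, apply Cauchy–Schwarz to this integral. The other sample points have total mass at most $t$, and $|\widehat S-S|\le2R$ there. We obtain

$$
\widehat\nu(|\widehat S-S|^2)\le CR^2(\mathcal H+t)\le n^{-1/2}e^{-(1/2-o(1))u_n}.\tag{13}
$$

*Step 3: the error under $\nu$.* For $|x|,|y|\le R$, the Taylor polynomial of the exponential of degree $\lceil R^3\rceil$ approximates $e^{\langle x,y\rangle/\lambda}$ with relative error at most $n^{-2}$. Integrate it against $e^{-\widehat\Phi}\widehat\mu$ and $x_je^{-\widehat\Phi}\widehat\mu$. This gives polynomials $P,P_1,\dots,P_d$ of at most that degree such that, on $\mathcal Y$,

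$$
P>0,\qquad|\widehat\Psi-\log P|\le1/n,\qquad|\widehat S_j-P_j/P|\le1/n.
$$

Consider the sets

$$
\{y\in\mathcal Y:\pm(\log P-\Psi)>z\},\qquad\{y\in\mathcal Y:\pm(P_j/P-S_j)>z\}.
$$

They are positivity sets of functions in a nonrandom linear space. This space is spanned, on $\mathcal Y$, by $e^\Psi$, the polynomials of degree at most $\lceil R^3\rceil$, and their products with the $S_j$. Its dimension is at most $D=CR^{3d}$, so the sets belong to a class of VC dimension at most $D$.

The relative Vapnik–Chervonenkis inequality [Boucheron et al., 2005, Theorem 5.1] implies that, with probability at least $1-1/n$, every set $E$ in such a class satisfies

$$
\nu(E)\le2\widehat\nu(E)+CD\log n/n.
$$

Integrate against $2z\,dz$ over $[0,CR^2]$, which suffices by (10). This transfers the bound on $h$ in (12), and the bound (13), from $\widehat\nu$ to $\nu|_{\mathcal Y}$. The cost is a constant factor and an additive term $R^C/n$. By (10) and Cauchy–Schwarz, $\mathcal Y^c$ contributes at most $CR^4n^{-5}$. This proves the upper bounds in Theorem 2.1(b). ∎

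## B PROOF OF THE LOWER BOUNDS

### B.1 ADDING A DISTANT CLUSTER

**Lemma B.1.** *Suppose (L) fails. Let $\mu^\circ,\nu^\circ$ satisfy (R0), (RT) with strict inequalities and be supported in the ball $B(-ae_1,\varrho)$. Here $a\ge0$, and $a\ge22\varrho$ if $\theta=\lambda=1$. Let $\gamma$ be a smooth probability density supported in $B(0,\varrho)$. For all large $n$ there are numbers $w,\tau$ with*

$$
w=e^{-(1+o(1))u_n},\qquad nw\to\infty,\qquad\tau=\tfrac1{10}\sqrt{w/n},
$$

*and two pairs $(\mu_\pm,\nu)$ satisfying (R0), (RT) strictly. They are obtained by mixing $\mu^\circ,\nu^\circ$ with translates of $\gamma$ of total weight at most $3w$, and*

1. *$\chi^2(\mu_-\|\mu_+)\le0.18/n$;*
2. *$\mathsf d_\nu(\Psi_+-\Psi_-)^2\ge w$;*
3. *$\nu(|S_+-S_-|\ge1)\ge\tau$;*
4. *the maximal correlation of $\pi_+$ tends to $1$.*

*Proof.* For a parameter $u$, put

$$
r_0=u^{1/p_0}+a-\varrho,\quad r_T=u^{1/p_T}+a-\varrho,\quad
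\Delta=\frac{r_0r_T}\lambda,\quad\xi=\frac{\varrho(r_0+r_T+\varrho)}\lambda .
$$

Choose $u$ so that $\Delta=\log(100n)+20\xi$. Then

$$
u^\theta+(a-21\varrho)(u^{1/p_0}+u^{1/p_T})=\lambda\log n+O(1),
$$

so $u\sim u_n$ and $\xi\to\infty$. Set $w=e^{-u}/u$. If $\theta=\lambda=1$, then $\log n-u\ge\varrho u^{1/p_0}-O(1)$. Otherwise $u/\log n$ has a limit below one. In both cases $nw\to\infty$, and hence $\tau/w\to0$. With $L=\log(1/\tau)$,

$$
\Delta=L+\log(w/\tau)+20\xi.\tag{14}
$$

Move the origin to $-ae_1$. This does not affect $\Psi_+-\Psi_-$ or $S_+-S_-$. Let $\gamma_\zeta$ be the translate of $\gamma$ by $\zeta e_1$, and put $z=\lambda(L+10\xi)/r_0$. By (14), $10\varrho\le z\le r_T-10\varrho$. Define

$$
\nu=(1-w-\tau)\nu^\circ+\tau\gamma_z+w\gamma_{r_T},\qquad
\mu_\pm=(1-w_\pm)\mu^\circ+w_\pm\gamma_{r_0},
$$

where $w_+=w+2\tau$ and $w_-=w-\tau$. We call the components near, middle and far.

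Before the origin was moved, the added components lay in $\{|x|^{p_0}\le u\}$ and $\{|y|^{p_T}\le u\}$. They increase the moment integrals by at most $3we^u\to0$, so (R0) and (RT) still hold strictly. Also,

$$
\chi^2(\mu_-\|\mu_+)=\frac{9\tau^2}{w_+(1-w_+)}\le\frac{18\tau^2}w=\frac{0.18}n,
$$

which is claim 1.

Normalize $e^{-\Phi_\pm}\mu_\pm$ to have mass one on the near component, and write $e^{-\ell_\pm}$ for its mass on the far one. Replacing $x,y$ by the centers of their components changes $\langle x,y\rangle/\lambda$ by at most $\xi$. Hence, for $y$ in the component centered at $\zeta e_1$,

$$
\begin{aligned}
\big|\Psi_\pm(y)-\log(1+e^{r_0\zeta/\lambda-\ell_\pm})\big|&\le\xi,\\
\Big|\log\frac{\pi_\pm(X\text{ far}\mid y)}{\pi_\pm(X\text{ near}\mid y)}-\Big(\frac{r_0\zeta}\lambda-\ell_\pm\Big)\Big|&\le2\xi.
\end{aligned}\tag{15}
$$

The marginal constraints force

$$
\pi_+(X\text{ far},Y\text{ near})\ge\tau,\qquad \pi_-(X\text{ near},Y\text{ far})\ge\tau.
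$$

By (15), these give $\tau\le e^{-\ell_++2\xi}$ and $\tau\le we^{\ell_--\Delta+2\xi}$. Using (14),

$$
\ell_+\le L+2\xi,\qquad\ell_-\ge L+18\xi.\tag{16}
$$

On the middle component, the log-odds in (15) are therefore at least $6\xi$ under $\pi_+$ and at most $-6\xi$ under $\pi_-$. There $|S_+-S_-|\ge r_0(1-2e^{-6\xi})-2\varrho\ge1$. This is claim 3.

The function $\ell\mapsto\log(1+e^{\Delta-\ell})-\log(1+e^{-\ell})$ is decreasing. On $[0,\Delta]$, which contains $L+2\xi$ and $L+18\xi$, it is within $\log2$ of $\Delta-\ell$. By (15) and (16), for far $y$ and near $y'$,

$$
(\Psi_+-\Psi_-)(y)-(\Psi_+-\Psi_-)(y')\ge12\xi-2\log2\ge2.
$$

Thus, for every $c$, we have $|\Psi_+-\Psi_--c|\ge1$ throughout one of these two components. Each has mass at least $w$, which proves claim 2.

Finally, $\pi_+(X\text{ near},Y\text{ far})\le we^{\ell_+-\Delta+2\xi}\le\tau$. The events $\{X\text{ far}\}$ and $\{Y\text{ far}\}$, and their intersection, all have probability $(1+o(1))w$. The correlation of their indicators tends to one, which is claim 4. ∎

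### B.2 LOWER BOUNDS IN THEOREMS 2.1 AND 2.4

Suppose (L) fails. Apply Lemma B.1 with $a=22\varrho$, taking for $\mu^\circ$ and $\nu^\circ$ the translate of $\gamma$ by $-ae_1$. Since $A>1$, the moment bounds are strict for small $\varrho$.

By claim 1 and Pinsker's inequality, the two laws of the data are within $0.3$ in total variation. The functional $\mathsf d_\nu$ satisfies the triangle inequality. By claim 2, for any estimator $\widetilde\Psi$, the two events $\{\mathsf d_\nu(\widetilde\Psi-\Psi_\pm)<\sqrt w/2\}$ are disjoint. Hence, for one of the signs,

$$
\mathbb P_\pm\big(\mathsf d_\nu(\widetilde\Psi-\Psi_\pm)\ge\sqrt w/2\big)\ge0.35.\tag{17}
$$

Thus $\mathfrak R_n^{\rm pot}\ge w/4$. The same argument, with claim 3 and the distance $\|\min(1,|\cdot|)\|_{L^2(\nu)}$, gives $\mathfrak R_n^{\rm map}\ge\tau/4$. Since $nw$ and $n\tau$ tend to infinity, Theorem 2.1(b) follows.

For Theorem 2.4, claim 4 gives $\sup_{\mathcal M}\sigma=1$. Take $(\mu_-,\nu)$ as the true pair, and let $g$ be the fixed point for $(\mu_+,\nu)$. Then

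$$
\mathcal C[g]/g=\mathbb E_{\pi_+}\big[(d\mu_-/d\mu_+)(X)\mid Y\big],
$$

so $\mathcal R(g)\le\chi^2(\mu_-\|\mu_+)\le1/n$. Claim 2 gives $\mathfrak m(1/n)\ge w$. Taking $n=\lceil1/t\rceil$ completes the proof of Theorem 2.4.

For the lower bound in Theorem 2.1(a), let $\mu_-=\nu$ be supported on a short interval of the first axis around the origin. Give it the density $\varphi^2$, with $\varphi$ smooth and compactly supported. Let $\mu_+$ be its translate by $ce_1/\sqrt n$. The squared Hellinger distance is at most $c^2\|\varphi'\|_2^2/n$. For small $c$, the laws of the data are therefore within $0.3$ in total variation. On the other hand, up to a constant in the first identity,

$$
\Psi_+-\Psi_-=\frac{c\,y_1}{\lambda\sqrt n},\qquad S_+-S_-=\frac{c\,e_1}{\sqrt n}.
$$

The same testing argument, now with the unclipped $L^2$ distances, gives lower bounds of order $1/n$ that do not depend on $d$. ∎

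### B.3 PROOF OF THEOREM 2.3

We first record a continuity property. Fix a compactly supported pair $(\mu,\nu)$. Let $(\mu',\nu')\in\mathcal M$ satisfy $\mu'\ge(1-\eta)\mu$ and $\nu'\ge(1-\eta)\nu$. Then, uniformly over such pairs, as $\eta\to0$,

$$
\mathsf d_\nu(\Psi'-\Psi)\to0,\qquad\|S'-S\|_{L^1(\nu)}\to0.\tag{18}
$$

Indeed, the measure $\widetilde\pi=(1-\eta)^2k'\,\mu\otimes\nu$ is dominated by $\pi'$ and has mass at least $1-2\eta$. Its marginal densities with respect to $\mu,\nu$ are at most one. It has the form $e^{h-f}\pi$ with $h=\Psi-\Psi'$, and $\varepsilon_2^2\le4\eta$. Since $\omega(t)\to0$ as $t\to0$, inequality (7) gives the first limit.

It also gives $h-f\to0$ in $\pi$-probability. By Scheffé's lemma, $\widetilde\pi$, and hence $\pi'$, converges to $\pi$ in total variation. For any vector field $e$ with $|e|\le1$,

$$
\int\langle e,S'-S\rangle\,d\nu'=\int\langle e(y),x-S(y)\rangle\,d(\pi'-\pi).
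$$

The map $S$ is bounded and second moments are bounded over $\mathcal M$. So the right side tends to zero uniformly in $e$. This proves (18).

Now fix a sequence of estimators and a smooth density $\gamma$ supported close to the origin. Start with $\mu^0=\nu^0=\gamma$. At stage $j$, apply Lemma B.1 to $(\mu^{j-1},\nu^{j-1})$ with $a=0$, a radius $\varrho$ containing the supports, and a sample size $n_j$. Let $(\mu^j,\nu^j)$ be the pair for which (17) holds, and let $w_j$ be its weight.

Choose $n_j$ large enough that $|\log w_j+u_{n_j}|\le u_{n_j}/j$. After stage $j$, choose $\eta_j\le1/(40n_j)$ so small that (18), applied to $(\mu^j,\nu^j)$, gives an error at most $\sqrt{w_j}/4$. Require all later sample sizes to be large enough that $3\sum_{i>j}w_i\le\eta_j$.

The pairs converge in total variation to some $(\mu,\nu)$, which lies in $\mathcal M$ by lower semicontinuity of the moment integrals. Both marginals are mixtures of translates of $\gamma$, so they have $C^\infty$ densities. They dominate $(1-\eta_j)\mu^j$ and $(1-\eta_j)\nu^j$.

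At sample size $n_j$, the laws of the data under $(\mu,\nu)$ and $(\mu^j,\nu^j)$ differ by at most $2n_j\eta_j\le0.05$ in total variation. By (17) and the triangle inequality, with probability at least $0.3$ under $(\mu,\nu)$,

$$
L^{\rm pot}\ge(1-\eta_j)\,\mathsf d_{\nu^j}(\widetilde\Psi-\Psi)^2\ge w_j/32.
$$

For the map, repeat the construction with $\tau_j$, the distance $\|\min(1,|\cdot|)\|_{L^2(\nu^j)}$ and the second limit in (18). ∎
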